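\documentclass[reqno,12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[norelsize,ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Def}{def}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Stable phase retrieval from explicit Fourier masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In coded diffraction imaging, a signal in $\C^M$ must be recovered from the power spectra of several masked copies.
The best known guarantees rely on random masks, while those for small deterministic ensembles deteriorate with $M$.
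For any fixed accuracy, we construct $2^{\mathcal{O}((\log\log M)^3)}=M^{o(1)}$ masks in deterministic polynomial time so that the masked Fourier coefficients of \emph{every} signal have an approximately Gaussian empirical distribution.
The resulting phase retrieval problem has condition number within any prescribed constant of $2/\sqrt{4-\pi}$, which is the least possible for any measurement ensemble.
With these masks, the Gerchberg--Saxton algorithm, initialized by a randomly started power method, recovers every signal up to a constant multiple of the noise level in $M^{1+o(1)}$ operations per digit, and PhaseLift tolerates arbitrary corruption of a small constant fraction of the data.
The main ingredient is an explicit entropic uncertainty principle for a single mask followed by a single cyclic Fourier transform.
The results are asymptotic, and the implied constants are large.
\end{abstract}

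\maketitle

\section{Introduction}

A diffraction experiment records the magnitudes of a signal's Fourier coefficients and discards their phases.
To compensate for this loss, Cand\`{e}s, Eldar, Strohmer and Voroninski~\cite{CESV} proposed repeating the experiment with several masks in front of the object.
This raises a design problem: exhibit a short list of masks from which every signal can be recovered quickly, and without amplifying the noise.

Bandeira, Chen and Mixon~\cite{BCM} solved the noiseless version of this problem.
By combining the polarization method of~\cite{ABFM} with sets of small Fourier bias, they obtained $\mathcal{O}(\log M)$ masks that determine every signal in $\C^M$ and admit efficient reconstruction.
They left open a proof of stability, a faster algorithm exploiting the Fourier structure, and guarantees for the convex program PhaseLift.
Most of the subsequent progress concerns masks with independent random entries.
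PhaseLift recovers a fixed signal with high probability from $\mathcal{O}(\log^4M)$ such masks~\cite{CLS}; this was improved to $\mathcal{O}(\log^2M)$ in~\cite{GKK2} and recently to $\mathcal{O}(\log M)$ in~\cite{HL}, and noise bounds with polylogarithmic losses appear in~\cite{CJWX}.

Much less is known without randomness.
There are small deterministic ensembles that admit efficient recovery~\cite{BH,IVW,JEH}, but their error bounds depend on the dimension or require assumptions on the signal, and for locally supported measurements some dependence on the dimension is unavoidable~\cite{IMP}.
The partial derandomization in~\cite{GKK1} still samples measurement vectors at random from a design.
We know of no earlier deterministic construction of $M^{o(1)}$ Fourier masks whose stability is independent of $M$.

In this paper, we give such a construction.
Let $\hat{x}(m):=\sum_{j\in\Z_M}x(j)e^{-2\pi ijm/M}$ denote the discrete Fourier transform (DFT) of $x\in\C^M$.
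Masks $D_1,\ldots,D_K\in\C^M$ act by pointwise multiplication, and they define the operator
\begin{equation*}
(\Phi x)(k,m):=\widehat{D_kx}(m),
\qquad
k\in\{1,\ldots,K\},\quad m\in\Z_M.
\end{equation*}
We use the Euclidean norm $\|x\|$ for signals, and the averaged norms $\|y\|_p:=(\E_{k,m}|y(k,m)|^p)^{1/p}$ for measurements.
Since $|\Phi x|$ does not see a global phase, errors are measured by $\dist(x,x'):=\min_{|c|=1}\|x-cx'\|$.
For each fixed $\eta>0$ and every $M\geq16$, we compute $2^{\mathcal{O}_\eta((\log\log M)^3)}$ masks in deterministic polynomial time such that
\begin{equation}
\label{eq.stable}
\Big(\sqrt{1-\tfrac{\pi}{4}}-\eta\Big)\dist(x,x')
\leq\big\||\Phi x|-|\Phi x'|\big\|_2
\leq(1+\eta)\dist(x,x')
\qquad\forall x,x'\in\C^M.
\end{equation}
The entries of the masks come from a finite alphabet that depends only on $\eta$.
Xia, Xu and Xu~\cite[Theorem~2.2]{XXX} proved that the ratio of upper to lower Lipschitz constants is at least $2/\sqrt{4-\pi}\approx2.159$ for every complex measurement matrix with at least two columns, so the constants in \eqref{eq.stable} cannot be improved by any ensemble, Fourier or otherwise.
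They also showed that tall Gaussian matrices approach this bound.
We prove \eqref{eq.stable} by showing that our masks imitate a Gaussian matrix on all signals at once, and the same property yields reconstruction algorithms.
A property of this kind was established for Hadamard transforms with random Gaussian masks by Cherapanamjeri and Nelson~\cite{CN}.

Our closest predecessors in technique are Indyk's explicit embedding of $\ell_2$ into $\ell_1$~\cite{Indyk} and the uncertainty relations that Fawzi, Hayden and Sen~\cite{FHS} built from it.
The latter spread out every vector using $2^{\mathcal{O}((\log\log M)^2)}$ bases, and from these works we borrow the idea of a recursion driven by randomness extractors.
However, their bases come from many alternating rounds of unbiased transforms and permutations, whereas a diffraction experiment allows just one diagonal matrix and one DFT.
We meet this constraint by splitting the position variable in two and letting an extractor applied to one part select a modulation of the other.
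All rounds of the recursion are then diagonal, and they multiply out to a single mask.

In the next section, we use interference along a set of small Fourier bias, in the spirit of~\cite{BCM}, to reduce our task to a problem about entropy: find few unimodular masks that give every signal a power spectrum of nearly maximal entropy on average.
Section~3 solves this problem and concludes with the main result (Theorem~\ref{thm.main}).
In Section~4, we deduce \eqref{eq.stable}, along with guarantees for the Gerchberg--Saxton algorithm and for PhaseLift.
Section~5 discusses what remains open.

\section{How to make Fourier masks Gaussian}

It will be convenient to work on any finite abelian group $G=\Z_{p_1}\times\cdots\times\Z_{p_n}$, with characters $\chi_m(j):=\exp(2\pi i\sum_lm_lj_l/p_l)$ and transform $\hat{x}(m):=\sum_jx(j)\overline{\chi_m(j)}$.
Parseval's identity then reads $\E_m|\hat{x}(m)|^2=\|x\|^2$.
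A \textit{family} is a finite list, possibly with repetitions, and averages over families are uniform.
We write $\log$ for the base-$2$ logarithm and $t_+:=\max\{t,0\}$.
Running times count arithmetic operations and evaluations of elementary functions.
Finally, $g$ denotes a standard complex Gaussian variable, so $\E|g|^2=1$.
Our goal is the following property:

\begin{definition}
A family of masks $\{D_k\}_{k=1}^K$ is \textit{$\varepsilon$-Gaussian} if for every unit vector $x$, the random variable $w:=(\Phi x)(k,m)$, with $(k,m)$ uniform, can be coupled with $g$ so that $\E|w-g|^2\leq\varepsilon^2$.
\end{definition}

That is, the law of $w$ is within $\varepsilon$ of the law of $g$ in the Wasserstein metric $W_2$.
Recall that convergence in $W_2$ is equivalent to convergence in distribution together with convergence of second moments~\cite[Theorem~6.9]{Villani}.
Every $\varepsilon$-Gaussian family satisfies
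\begin{equation}
\label{eq.frame}
(1-\varepsilon)\|x\|\leq\|\Phi x\|_2\leq(1+\varepsilon)\|x\|.
\end{equation}

We will derive this property from a much weaker one.
The \textit{entropy deficiency} of a probability distribution $\pi$ on a finite set $\Omega$, or of a random variable with this distribution, is
\begin{equation*}
\Def(\pi):=\sum_{\omega\in\Omega}\pi(\omega)\log\big(|\Omega|\pi(\omega)\big)\in[0,\log|\Omega|].
\end{equation*}
The \textit{power spectrum} of a unit vector $x$ is the distribution $|\hat{x}|^2/|G|$, and its deficiency is $\E_m[|\hat{x}(m)|^2\log|\hat{x}(m)|^2]$.

\begin{definition}
A family $\mathcal{D}$ of masks with unimodular entries is \textit{$\Delta$-flattening} if for every unit vector $x$, the deficiency of the power spectrum of $Dx$ is at most $\Delta$ on average over $D\in\mathcal{D}$.
\end{definition}

A power spectrum of deficiency $\Delta$ may occupy only a $2^{-\Delta}$ fraction of the frequencies, and so it can be far from Gaussian.
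The remedy is suggested by~\cite{BCM}, where the sum of two modulated masks makes two Fourier coefficients interfere, and the modulations come from a set of small Fourier bias.
We will let all of the modulations in such a set interfere at once.
The set is supplied by the standard method of conditional expectations:

\begin{lemma}
\label{lem.bias}
Suppose $N\geq\max\{8,\log|G|\}$.
For every positive integer $T$, one can compute $a_1,\ldots,a_T\in G$ in time polynomial in $|G|$ and $T$ such that the operator $(Su)(m):=\frac{1}{T}\sum_{t=1}^Tu(m-a_t)$ satisfies
\begin{equation*}
\E|Su-\E u|^2\leq\frac{4N}{T}\,\E|u|^2
\qquad\forall u\colon G\to\C.
\end{equation*}
\end{lemma}

\begin{proof}
Let $f$ range over $\pm\operatorname{Re}\chi_j$ and $\pm\operatorname{Im}\chi_j$ with $j\neq0$.
Each $f$ has mean zero and takes values in $[-1,1]$, so $\E e^{\lambda f}\leq e^{\lambda^2/2}$.
Put $\lambda:=\sqrt{2N/T}$, and choose each $a_t$ in turn to minimize $\sum_f\exp(\lambda\sum_{s\leq t}f(a_s))$.
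The final value is at most $4|G|e^{T\lambda^2/2}\leq e^{2N}$, and so $\sum_tf(a_t)\leq\sqrt{2NT}$ for every $f$.
Thus $|\frac{1}{T}\sum_t\chi_j(a_t)|^2\leq4N/T$ for all $j\neq0$, and Parseval's identity gives the result.
\end{proof}

\begin{lemma}
\label{lem.interference}
For every $\varepsilon>0$, there are an integer $r$ and a finite set $\Sigma\subseteq\C$ with the following property.
If $N\geq\max\{8,\log|G|\}$ and $\mathcal{D}$ is a $\Delta$-flattening family on $G$, then there is an $\varepsilon$-Gaussian family on $G$ consisting of
\begin{equation*}
K\leq|\mathcal{D}|\cdot\big(16Nr^2\,2^{r(\Delta+2)}\big)^r
\end{equation*}
masks with entries in $\Sigma$.
It can be computed from $\mathcal{D}$ and $\Delta$ in time polynomial in $K$ and $|G|$.
\end{lemma}

\begin{proof}
Given $r\geq2$, put $\Lambda:=2^{r(\Delta+2)}$, let $T$ be the least power of $4$ with $T\geq4Nr^2\Lambda$, and take $a_1,\ldots,a_T$ from Lemma~\ref{lem.bias}.
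Evaluate each polynomial of degree less than $r$ over $\mathbb{F}_T$ at all points of $\mathbb{F}_T$, and apply a fixed map $\mathbb{F}_T\to\{\pm1,\pm i\}$ with fibers of equal size.
This gives a family of $T^r$ vectors $\gamma\in\{\pm1,\pm i\}^T$ whose entries are uniform and $r$-wise independent.
Consider the masks
\begin{equation}
\label{eq.masks}
D_\gamma:=\bigg(\frac{1}{\sqrt{T}}\sum_{t=1}^T\gamma_t\chi_{a_t}\bigg)D,
\qquad D\in\mathcal{D}.
\end{equation}
For a unit vector $x$, write $z:=\widehat{Dx}$, so that
\begin{equation*}
w:=\widehat{D_\gamma x}(m)=\frac{1}{\sqrt{T}}\sum_{t=1}^T\gamma_tz(m-a_t).
\end{equation*}
We claim that the family \eqref{eq.masks} is $(\varepsilon/4)$-Gaussian once $r$ is large in terms of $\varepsilon$ alone.
The $\gamma_t$'s are orthonormal, and so $\E|w|^2=1$.
It therefore suffices to show that $w\to g$ in distribution as $r\to\infty$, with $G$, $N$, $\Delta$, $\mathcal{D}$ and $x$ depending on $r$ in an arbitrary way.

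Since $u\log(1+u)\leq u\log u+2$ for $u\geq0$, we have $\E_{D,m}[|z|^2\log(1+|z|^2)]\leq\Delta+2$.
Let $z':=z\mathbf{1}_{|z|^2\leq\Lambda}$, and define $w'$ from $z'$ as $w$ was defined from $z$.
Then
\begin{equation}
\label{eq.truncation}
\E|w-w'|^2=\E_{D,m}|z-z'|^2\leq\frac{\Delta+2}{\log\Lambda}=\frac{1}{r}.
\end{equation}
Given $(D,m)$, the variance of $w'$ is $\sigma^2:=(S|z'|^2)(m)$.
Its mean over $m$ is $v_D:=\E_m|z'|^2\leq1$, and $\E_D(1-v_D)\leq1/r$ by \eqref{eq.truncation}.
Moreover, Lemma~\ref{lem.bias} gives
\begin{equation*}
\E_m(\sigma^2-v_D)^2\leq\frac{4N}{T}\,\E_m|z'|^4\leq\frac{4N\Lambda}{T}\leq\frac{1}{r^2}.
\end{equation*}
Hence $\E|\sigma^2-1|\leq2/r$, and all but a $2/\sqrt{r}$ fraction of the pairs $(D,m)$ satisfy $|\sigma^2-1|\leq1/\sqrt{r}$.

Along any sequence of such pairs, $w'=\sum_tc_t\gamma_t$ with $\sum_t|c_t|^2\to1$ and $\max_t|c_t|^2\leq\Lambda/T\to0$.
If the $\gamma_t$'s were fully independent, this sum would converge in distribution to $g$ by Lindeberg's theorem, and all of its mixed moments would converge as well, since Hoeffding's inequality gives uniform tail bounds.
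Moments of order at most $r$ are the same under $r$-wise independence, and $g$ is determined by its moments.
Thus the conditional law of $w'$ converges to that of $g$, uniformly over these pairs.
Together with \eqref{eq.truncation}, this proves the claim.

It remains to round the entries.
Applying the claim to the $j$th coordinate vector shows that the law of $|D_\gamma(j)|$ is within $\varepsilon/4$ of the law of $|g|$ in $W_2$.
Pick $R$ so that $\E(|g|-R)_+^2\leq(\varepsilon/4)^2$, and let $\Sigma$ be a finite $(\varepsilon/4)$-net of the disk of radius $R$.
Replace every entry by a nearest point of $\Sigma$.
For each $j$, this changes $D_\gamma(j)$ by at most $3\varepsilon/4$ in root mean square over the family.
By Parseval's identity, $w$ also changes by at most $3\varepsilon/4$ in root mean square, and so the rounded family is $\varepsilon$-Gaussian.
\end{proof}

The cost of Lemma~\ref{lem.interference} is exponential in $\Delta$.
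We therefore need a small family on $\Z_M$ that is $\Delta$-flattening with $\Delta$ much smaller than $\log M$.
The next section achieves $\Delta=\mathcal{O}((\log\log M)^2)$ (see Theorem~\ref{thm.flatten}).

\section{Small families with small entropy deficiency}

We first treat groups that have many small factors, and we pass to $\Z_M$ afterwards.
Until Theorem~\ref{thm.main}, all implied constants are absolute.

\begin{lemma}
\label{lem.smooth}
Let $N\geq8$ be a power of $2$, and suppose $G=\Z_{p_1}\times\cdots\times\Z_{p_n}$ satisfies $2\leq p_l\leq N^2$ for all $l$ and $\log|G|\leq N/8$.
Then an $\mathcal{O}(\log^2N)$-flattening family of $2^{\mathcal{O}(\log^3N)}$ masks on $G$ can be computed in time $2^{\mathcal{O}(N)}$.
\end{lemma}

Here is the idea.
Split $G=A\times B$, draw a position $(a,b)$ from the distribution $|x|^2$, and let $\xi$ be the frequency dual to $a$.
By the uncertainty principle, the deficiency of $\xi$ given $b$ is at most the entropy of $a$ given $b$.
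If $A$ consists of a small, well-sampled share of the factors, then this is a small fraction of the entropy of $b$.
So whatever $x$ is, the variable $b$ contains much more entropy than $\xi$ lacks.
The mask $\chi_{h(b)}(a)$ replaces $\xi$ by $\xi+h(b)$, and a suitable $h$ transfers the missing entropy from $b$ to $\xi$.
We then recurse on $B$.

Comparing average entropies is not enough for this plan, and so the next three lemmas control tails instead.
For a distribution $\mu$ of $(a,b)$, we write $\mu(b)$ and $\mu(a|b)$ for marginal and conditional probabilities, and we put
\begin{equation*}
\iota(b):=\log\frac{1}{\mu(b)},
\qquad
\iota(a|b):=\log\frac{1}{\mu(a|b)}.
\end{equation*}
The first lemma is a variant of the sampling lemma of Nisan and Zuckerman~\cite{NZ}.

\begin{lemma}
\label{lem.sampling}
For each $n\geq64$, there is an explicit family of at most $n^6$ sets $I\subseteq\{1,\ldots,n\}$, each of size $\lfloor n/64\rfloor$, with the following property.
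Let $j$ have any distribution $\mu$ on a product of $n$ sets of size at most $q$, and put $a:=(j_l)_{l\in I}$ and $b:=(j_l)_{l\notin I}$.
Then
\begin{equation*}
\E_I\E_j\Big(\iota(a|b)-\tfrac{1}{32}\iota(b)\Big)_+\leq\log(nq).
\end{equation*}
\end{lemma}

\begin{proof}
Form $n':=\lfloor n/64\rfloor$ disjoint blocks of $64$ indices, and identify each block with $\mathbb{F}_2^6$.
Label the blocks with distinct nonzero vectors in $\mathbb{F}_2^{\lfloor\log n'\rfloor+1}$.
Each linear map $U$ from this space to $\mathbb{F}_2^6$ defines a set $I$, which takes the element $Uv$ from the block labeled $v$.
There are at most $(2n')^6\leq n^6$ such maps, and the choices in the different blocks are uniform and pairwise independent.

Put $\iota_l:=-\log\mu(j_l|j_1,\ldots,j_{l-1})\geq0$, with conditional distributions chosen arbitrarily on null events.
Define
\begin{equation*}
L:=\sum_{l=1}^n\iota_l=\iota(a|b)+\iota(b),
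\qquad
L_I:=\sum_{l\in I}\iota_l.
\end{equation*}
Then
\begin{equation}
\label{eq.split}
\iota(a|b)-\tfrac{1}{32}\iota(b)
=\tfrac{33}{32}\Big(\big(\iota(a|b)-L_I\big)+\big(L_I-\tfrac{1}{33}L\big)\Big).
\end{equation}
Fix $I$ and $b$.
Summing over the coordinates of $a$ from last to first shows that $\sum_a2^{-L_I}=1$.
Hence $\E_j2^{\iota(a|b)-L_I}\leq\sum_b\mu(b)\sum_a2^{-L_I}=1$, and Jensen's inequality gives
\begin{equation*}
\E_j\big(\iota(a|b)-L_I\big)_+\leq\E_j\log\big(1+2^{\iota(a|b)-L_I}\big)\leq1.
\end{equation*}
Next, fix $j$ in the support of $\mu$.
We have $\E_IL_I\leq L/64$, and pairwise independence gives $\operatorname{Var}_I(L_I)\leq\frac{1}{64}\sum_l\iota_l^2\leq\frac{1}{64}L\max_l\iota_l$.
Since $\frac{1}{33}-\frac{1}{64}\geq\frac{1}{128}$ and $(y-u)_+\leq y^2/(4u)$ for $u>0$, it follows that
\begin{equation*}
\E_I\big(L_I-\tfrac{1}{33}L\big)_+
\leq\E_I\big(L_I-\E_IL_I-\tfrac{1}{128}L\big)_+
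\leq\tfrac{1}{2}\max_l\iota_l,
\end{equation*}
the case $L=0$ being trivial.
Finally, $\E_j2^{\iota_l}\leq q$ for each $l$, and so $\E_j\max_l\iota_l\leq\log\sum_l\E_j2^{\iota_l}\leq\log(nq)$.
By \eqref{eq.split}, the quantity in the statement is at most $\frac{33}{32}(1+\frac{1}{2}\log(nq))\leq\log(nq)$.
\end{proof}

The second lemma is a tail version of Hirschman's uncertainty principle~\cite{Hirschman}.

\begin{lemma}
\label{lem.uncertainty}
Let $v$ be a unit vector on a finite abelian group $A$.
Draw $a$ from $|v|^2$, and draw $\xi$ from the power spectrum of $v$.
Then for every $\tau\geq0$,
\begin{equation*}
\E\big(\log|\hat{v}(\xi)|^2-\tau\big)_+
\leq2+4\,\E\big(\log|v(a)|^{-2}-\tau\big)_+.
\end{equation*}
\end{lemma}

\begin{proof}
Given $t\geq\tau$, write $v=v_1+v_2$, where $v_1$ retains the entries of squared modulus at least $2^{-t}$.
There are at most $2^t$ of these, and so $|\hat{v}_1|^2\leq2^t$ by Cauchy--Schwarz.
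Wherever $|\hat{v}|^2>2^{t+2}$, we then have $|\hat{v}|\leq2|\hat{v}_2|$.
By Parseval's identity,
\begin{equation*}
\Pr\big(\log|\hat{v}(\xi)|^2>t+2\big)\leq4\|v_2\|^2=4\Pr\big(\log|v(a)|^{-2}>t\big).
\end{equation*}
Now integrate over $t\geq\tau$.
\end{proof}

The third lemma transfers the entropy.
It uses the extractors of Guruswami, Umans and Vadhan~\cite{GUV} in their strong form (see also~\cite[Section~2.4]{FHS}):

\begin{theorem}[\cite{GUV}]
\label{thm.guv}
There is a constant $C_0$ with the following property.
For all $\theta\in(0,\frac12)$ and integers $N,\kappa$ with $C_0\log(N/\theta)\leq\kappa\leq N$, there are a set $\mathcal{S}$ of at most $(N/\theta)^{C_0}$ seeds and a polynomial-time computable map $\Ext\colon\{0,1\}^N\times\mathcal{S}\to\{0,1\}^{\lfloor\kappa/2\rfloor}$ such that, whenever a random string $b$ takes each value with probability at most $2^{-\kappa}$, the total variation distance from $\Ext(b,s)$ to uniform is at most $\theta$ on average over $s\in\mathcal{S}$.
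\end{theorem}

We also use four standard facts about deficiency.
It is convex in the distribution.
It obeys the chain rule $\Def(\xi,\xi')=\Def(\xi)+\E_\xi\Def(\xi'|\xi)$.
By Jensen's inequality,
\begin{equation}
\label{eq.renyi}
\Def(\pi)\leq\log\Big(|\Omega|\sum_\omega\pi(\omega)^2\Big)\leq\log\Big(|\Omega|\max_\omega\pi(\omega)\Big).
\end{equation}
Lastly, if $\pi$ and $\pi'$ are at total variation distance $\theta$, then by Fano's inequality,
\begin{equation}
\label{eq.fano}
|\Def(\pi)-\Def(\pi')|\leq\theta\log|\Omega|+1.
\end{equation}

It is well known that an independent shift of small bias removes a small deficiency (e.g., see~\cite{DS}).
We will extract such a shift from $b$.
Since we do not know how much entropy $b$ has, we add one shift for each dyadic scale.

\begin{lemma}
\label{lem.filling}
Let $N\geq8$ be a power of $2$, and let $A$ and $B$ be abelian groups with $\log(|A||B|)\leq N/8$.
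In time $2^{\mathcal{O}(N)}$, one can compute a family of maps $h\colon B\to A$, whose size is $2^{\mathcal{O}(\log^2N)}$ and depends only on $N$, with the following property.
If $(\xi,b)$ has any distribution $\nu$ on $A\times B$, and if $\delta:=\log(|A|\nu(\xi|b))$ and $\iota:=-\log\nu(b)$, then
\begin{equation*}
\E_h\Def\big(\xi+h(b)\big)\leq2\,\E\big(\delta-\tfrac{1}{32}\iota\big)_++\mathcal{O}(\log N).
\end{equation*}
\end{lemma}

\begin{proof}
Identify $B$ with a subset of $\{0,1\}^N$.
Call $\ell\in\{1,2,4,\ldots,N\}$ \textit{large} if $\ell\geq\max\{48,4C_0\}\log N$.
For each large $\ell$, take $\Ext_\ell$ from Theorem~\ref{thm.guv} with $\kappa=\ell/2$ and $\theta=1/N$, and let $c_\ell\colon\{0,1\}^{\ell/4}\to A$ enumerate the list from Lemma~\ref{lem.bias} with $T=2^{\ell/4}$.
Our family consists of the maps
\begin{equation*}
h(b):=\sum_{\ell\text{ large}}c_\ell\big(\Ext_\ell(b,s_\ell)\big),
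\end{equation*}
where the seeds $s_\ell$ vary independently.
Its size and construction time are as claimed.

Assign a \textit{type} $(d,\ell)$ to each point in the support of $\nu$ as follows: $d:=\lceil\delta_+\rceil$, and $\ell$ is the largest member of $\{1,2,4,\ldots,N\}$ not exceeding $\max\{\iota,1\}$.
Since $d\leq N/8$, there are at most $N^2$ types.
By convexity, $\Def(\xi+h(b))$ is at most the expectation, over the type, of the deficiency conditioned on the type.
The types of probability less than $N^{-3}$ contribute at most $N^2\cdot N^{-3}\log|A|\leq1$ in total.

Fix any other type $(d,\ell)$, and let $\Pr'$ denote probability conditioned on it.
For every map $f\colon B\to A$, the definition of $d$ gives
\begin{equation}
\label{eq.density}
{\Pr}'\big(\xi+f(b)=\xi_0,\ b=b_0\big)\leq\frac{N^32^d}{|A|}\,\nu(b_0)
\qquad\forall(\xi_0,b_0)\in A\times B.
\end{equation}
Summing over $b_0$ and applying \eqref{eq.renyi} bounds the conditional deficiency of $\xi+h(b)$ by $d+3\log N$ for every $h$.
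We now consider three cases.

\textit{Case 1: $d>\ell/8$.}
Then $\ell<N$, and so $\iota<2\ell<16d$ throughout the type.
Also $d\geq1$, and so $\delta>d-1$.
Thus $d\leq2(\delta-\frac{1}{32}\iota)_++2$ throughout the type, and the bound $d+3\log N$ suffices.

\textit{Case 2: $d\leq\ell/8$ and $\ell$ is not large.}
Then $d+3\log N=\mathcal{O}(\log N)$.

\textit{Case 3: $d\leq\ell/8$ and $\ell$ is large.}
Fix all seeds other than $s_\ell$, let $f(b)$ be the sum of the corresponding terms of $h(b)$, and put $\zeta:=\xi+f(b)$.
The joint law of $(\zeta,b)$ does not depend on $s_\ell$.
The values $\zeta_0$ with $\Pr'(\zeta=\zeta_0)<1/(N|A|)$ have total probability at most $1/N$.
Since $\nu(b)\leq2^{-\ell}$ throughout the type, \eqref{eq.density} shows that every other value satisfies
\begin{equation*}
{\Pr}'(b=b_0\,|\,\zeta=\zeta_0)\leq N^42^{d-\ell}\leq2^{-\ell/2}
\qquad\forall b_0\in B.
\end{equation*}
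Apply Theorem~\ref{thm.guv} to each of these conditional distributions.
On average over $s_\ell$, the pair $(\zeta,\Ext_\ell(b,s_\ell))$ is then within total variation distance $2/N$ of $(\zeta,t)$, where $t$ is uniform and independent of $\zeta$.

Let $u$ be the density of $\zeta$ with respect to the uniform distribution on $A$.
Then $\E u=1$, and $\E u^2\leq N^32^d$ by \eqref{eq.density}.
The density of $\zeta+c_\ell(t)$ is $Su$, and Lemma~\ref{lem.bias} gives
\begin{equation*}
\E(Su)^2\leq1+4N2^{-\ell/4}\cdot N^32^{\ell/8}\leq2.
\end{equation*}
Thus $\Def(\zeta+c_\ell(t))\leq1$ by \eqref{eq.renyi}.
By \eqref{eq.fano}, the conditional deficiency of $\xi+h(b)$ is at most $3$ on average over $h$.

Averaging these bounds over the types completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.smooth}]
Keep $N$ fixed and recurse on $n\leq N$.
If $n<64$, use the single mask $D\equiv1$, which is $(128\log N)$-flattening because $|G|\leq N^{128}$.
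Otherwise, each set $I$ from Lemma~\ref{lem.sampling} splits $G$ as $A\times B$, where $A$ comprises the factors indexed by $I$.
Take all masks
\begin{equation*}
D(a,b):=\chi_{h(b)}(a)\,D'(b),
\end{equation*}
where $I$ comes from Lemma~\ref{lem.sampling}, $h$ comes from Lemma~\ref{lem.filling}, and $D'$ comes from the recursively constructed family on $B$.
By induction, the size of the family depends only on $n$ and $N$.
A uniform mask therefore corresponds to a uniform $I$, followed by independent uniform choices of $h$ and $D'$.

Fix a unit vector $x$ and let $\mu:=|x|^2$.
Given $I$, define
\begin{equation*}
\tilde{x}(\xi,b):=\sum_{a\in A}x(a,b)\overline{\chi_\xi(a)},
\qquad
\nu(\xi,b):=\frac{|\tilde{x}(\xi,b)|^2}{|A|}.
\end{equation*}
Then $\nu$ is a probability distribution with $\nu(b)=\mu(b)$, and
\begin{equation*}
\widehat{Dx}(m_1,m_2)=\sum_{b\in B}D'(b)\,\tilde{x}\big(m_1-h(b),b\big)\,\overline{\chi_{m_2}(b)}.
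\end{equation*}
Draw $(m_1,m_2)$ from the power spectrum of $Dx$.
By Parseval's identity on $B$, the law of $m_1$ is that of $\xi+h(b)$ with $(\xi,b)\sim\nu$, regardless of $D'$.
Given $m_1$, the law of $m_2$ is the power spectrum of $D'x'$, where $x'$ is the normalization of $b\mapsto\tilde{x}(m_1-h(b),b)$.
This vector does not depend on $D'$ either.
So if the families on the groups $B$ are all $\Delta'$-flattening, the chain rule gives
\begin{equation}
\label{eq.recursion}
\E_D\Def(m_1,m_2)\leq\E_I\E_h\Def\big(\xi+h(b)\big)+\Delta'.
\end{equation}
For each $b$ with $\mu(b)>0$, apply Lemma~\ref{lem.uncertainty} to $v=x(\cdot,b)/\sqrt{\mu(b)}$ and $\tau=\iota(b)/32$.
Here $|v(a)|^2=\mu(a|b)$ and $|\hat{v}(\xi)|^2=|A|\nu(\xi|b)$.
Combining this with Lemmas~\ref{lem.filling} and~\ref{lem.sampling} yields
\begin{equation*}
\E_I\E_h\Def\big(\xi+h(b)\big)
\leq8\,\E_I\E\big(\iota(a|b)-\tfrac{1}{32}\iota(b)\big)_++\mathcal{O}(\log N)
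=\mathcal{O}(\log N).
\end{equation*}
Each level of the recursion removes $\lfloor n/64\rfloor\geq n/128$ factors, so there are $\mathcal{O}(\log N)$ levels.
By \eqref{eq.recursion}, each level adds $\mathcal{O}(\log N)$ to the deficiency, and it multiplies the number of masks by $2^{\mathcal{O}(\log^2N)}$.
Each mask takes time $2^{\mathcal{O}(N)}$ to compute, and so the whole family does too.
\end{proof}

The group $\Z_M$ need not have any small factors.
However, flattening is a statement about all signals, and in particular about all modulations of a given signal.
This allows us to change the frequency grid.

\begin{theorem}
\label{thm.flatten}
For every $M\geq16$, an $\mathcal{O}((\log\log M)^2)$-flattening family of $2^{\mathcal{O}((\log\log M)^3)}$ masks on $\Z_M$ can be computed deterministically in time polynomial in $M$.
\end{theorem}

\begin{proof}
Let $P=p_1\cdots p_n$ be the product of the first $n$ primes, with $n$ minimal such that $P\geq M$.
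Euclid's argument gives $p_n\leq p_1\cdots p_{n-1}+1\leq M$, and so $P\leq M^2$.
Let $N$ be the least power of $2$ with $N\geq16\log M$.
Then $\log P\leq N/8$ and $p_n\leq n^2\leq N^2$.
By the Chinese remainder theorem and Lemma~\ref{lem.smooth}, we obtain a $\Delta$-flattening family on $\Z_P$ with $\Delta=\mathcal{O}(\log^2N)$.
We claim that its restrictions to $\{0,\ldots,M-1\}$ form a $(4\Delta+10)$-flattening family on $\Z_M$.

For a unit vector $x\in\C^M$, put $f_D(t):=\sum_{j=0}^{M-1}D(j)x(j)e^{-2\pi ijt}$.
Apply the flattening property to the vector $(x(j)e^{-2\pi ij\theta})_j$, padded with zeros, and integrate over $\theta\in[0,1]$.
This gives
\begin{equation}
\label{eq.circle}
\E_D\int_0^1|f_D|^2\log|f_D|^2\leq\Delta.
\end{equation}
We return to a grid by the classical Marcinkiewicz--Zygmund argument.
Let $U_L(t):=\sum_{j=0}^{L-1}e^{-2\pi ijt}$.
The kernel $V:=U_{2M}\overline{U_M}/M$ has coefficient $1$ at $e^{-2\pi ijt}$ for $0\leq j<M$, and so $f_D=V*f_D$.
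Also $|V|\leq2Q$, where the Fej\'{e}r kernel $Q:=|U_M|^2/M$ satisfies $\int_0^1Q=1$ and $\E_{m\in\Z_M}Q(m/M-t)=1$ for all $t$.
By Cauchy--Schwarz, $|f_D|^2\leq Q*(4|f_D|^2)$.
The function $\psi(u):=u\log(1+u)$ is convex and increasing on $[0,\infty)$, and so Jensen's inequality gives
\begin{equation*}
\E_{m\in\Z_M}\psi\big(|f_D(m/M)|^2\big)\leq\int_0^1\psi\big(4|f_D|^2\big).
\end{equation*}
Since $u\log u\leq\psi(u)$ and $\psi(4u)\leq4u\log u+8u+2$, the claim follows from \eqref{eq.circle}.
\end{proof}

We now have our main result:

\begin{theorem}
\label{thm.main}
For every $\varepsilon>0$, there are a constant $C_\varepsilon$, a finite set $\Sigma_\varepsilon\subseteq\C$, and a deterministic algorithm which, given $M\geq16$, runs in time polynomial in $M$ and outputs an $\varepsilon$-Gaussian family of at most
\begin{equation*}
2^{C_\varepsilon(\log\log M)^3}
\end{equation*}
masks on $\Z_M$ with entries in $\Sigma_\varepsilon$.
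\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem.interference}, with $N=2\lceil\log M\rceil$, to the family of Theorem~\ref{thm.flatten}.
This multiplies the number of masks by $2^{\mathcal{O}(r^2(\log\log M)^2)}$, where $r$ depends only on $\varepsilon$.
\end{proof}

\section{Stability and reconstruction}

The results of this section hold for every $\varepsilon$-Gaussian family in every dimension $M\geq2$, provided $\varepsilon$ is below a threshold that does not depend on $M$.
In particular, they hold for the masks of Theorem~\ref{thm.main}.
The arguments are modeled on known ones for Gaussian matrices, which we adapt by means of a comparison lemma.
Write $\Gamma x:=\sum_jg_jx(j)$, where the $g_j$'s are independent copies of $g$, and regard $\Phi x$ as a random variable on the uniformly distributed index $(k,m)$.

\begin{lemma}
\label{lem.comparison}
Let $J$ be a compact interval, and let $f\colon\C^2\times J\to\mathbb{R}$ be a Borel function with $|f(a,b,t)|\leq C(1+|a|^2+|b|^2)$.
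Suppose that for all unit vectors $u,v$ and all $t\in J$, the function $f$ is almost surely continuous at $(\Gamma u,\Gamma v,t)$.
Then for every $\eta>0$, there is an $\varepsilon>0$ such that every $\varepsilon$-Gaussian family, in any dimension, satisfies
\begin{equation*}
\big|\E f(\Phi u,\Phi v,t)-\E f(\Gamma u,\Gamma v,t)\big|\leq\eta
\end{equation*}
for all unit vectors $u,v$ and all $t\in J$.
\end{lemma}

\begin{proof}
Otherwise, take a sequence of counterexamples with $\varepsilon\to0$, and pass to a subsequence along which $\langle u,v\rangle$ converges and $t\to t_*$.
Then $(\Gamma u,\Gamma v)$ converges in distribution to a Gaussian pair $(a,b)$ of the same form.
For all $c,c'\in\C$, the $\varepsilon$-Gaussian property applied to $cu+c'v$ shows that $c\Phi u+c'\Phi v$ converges in distribution to $ca+c'b$.
By the Cram\'{e}r--Wold theorem, $(\Phi u,\Phi v)$ also converges in distribution to $(a,b)$.
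Second moments converge by \eqref{eq.frame}, and so the squared moduli are uniformly integrable.
By the continuous mapping theorem, both expectations tend to $\E f(a,b,t_*)$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm.condition}
For every $\eta>0$, there is an $\varepsilon>0$ such that every $\varepsilon$-Gaussian family satisfies \eqref{eq.stable}.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq.frame}.
For the lower bound, we start with the Gaussian case (cf.~\cite{XXX}).
For unit vectors with $|\langle u,v\rangle|=\rho$, the classical formula for correlated Rayleigh variables reads
\begin{equation*}
\E|\Gamma u||\Gamma v|=\frac{\pi}{4}\sum_{s=0}^\infty\binom{1/2}{s}^2\rho^{2s}.
\end{equation*}
This is convex in $\rho\in[0,1]$, with values $\pi/4$ and $1$ at the endpoints, and so it is at most $\frac{\pi}{4}+(1-\frac{\pi}{4})\rho$.
Consequently,
\begin{equation}
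\label{eq.population}
\E\big(|\Gamma x|-|\Gamma x'|\big)^2
\geq\tfrac{\pi}{4}\big(\|x\|-\|x'\|\big)^2+\big(1-\tfrac{\pi}{4}\big)\dist(x,x')^2.
\end{equation}
After scaling and adjusting phases, we may assume that $\|x'\|\leq\|x\|=1$ and $x'=x+tv$, where $\|v\|=1$ and $t=\dist(x,x')\in(0,2]$.
For $a\neq0$ and $t>0$,
\begin{equation*}
f(a,b,t):=\bigg(\frac{|a+tb|-|a|}{t}\bigg)^2=\bigg(\frac{2\operatorname{Re}(\bar{a}b)+t|b|^2}{|a+tb|+|a|}\bigg)^2.
\end{equation*}
Thus $f$ extends to $\C^2\times[0,2]$ as a function that is bounded by $|b|^2$ and continuous wherever $a\neq0$.
By \eqref{eq.population}, $\E f(\Gamma x,\Gamma v,t)\geq1-\frac{\pi}{4}$, and Lemma~\ref{lem.comparison} finishes the proof.
\end{proof}

Both reconstruction methods rely on the next lemma.
Adjoints are taken with respect to the averaged inner product on measurements.
Put
\begin{equation*}
\alpha:=\E\min\{|g|,1\},
\qquad
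\beta:=\E\big[\min\{|g|,1\}(|g|^2-1)\big].
\end{equation*}
Note that $\beta>0$, since it is the covariance of two nonconstant increasing functions of $|g|$.

\begin{lemma}
\label{lem.spectral}
For every $\eta>0$, there are $\varepsilon,c>0$ such that every $\varepsilon$-Gaussian family satisfies the following:
\begin{itemize}
\item[(i)] For every unit vector $u$, the matrix $Y_u:=\Phi^*\diag(\min\{|\Phi u|,1\})\Phi$ is within $\eta$ of $\alpha I+\beta uu^*$ in operator norm.
\item[(ii)] If $0\leq\vartheta\leq1$ and $\|\vartheta\|_1\leq c$, then $\E[\vartheta|\Phi v|^2]\leq\eta$ for every unit vector $v$.
\end{itemize}
\end{lemma}

\begin{proof}
For a unit vector $v$, we have $v^*Y_uv=\E[\min\{|\Phi u|,1\}|\Phi v|^2]$.
The Gaussian counterpart of this expectation equals $\alpha+\beta|\langle u,v\rangle|^2$, and so Lemma~\ref{lem.comparison} gives (i).
For (ii), pick $R$ with $\E(|g|^2-R)_+\leq\eta/4$.
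Then $\E[\vartheta|\Phi v|^2]\leq Rc+\E(|\Phi v|^2-R)_+$, and the last term is at most $\eta/2$ for small $\varepsilon$ by Lemma~\ref{lem.comparison}.
\end{proof}

Our first method is the iteration of Gerchberg and Saxton~\cite{GS} with a spectral initialization, which was analyzed for Gaussian matrices in~\cite{NJS,Waldspurger}.
Let $\sgn(a):=a/|a|$, with $\sgn(0):=1$.
The matrix $\Phi^*\Phi=\diag(\E_k|D_k|^2)$ is diagonal, and so each of $\Phi$, $\Phi^*$ and $\Phi^\dagger:=(\Phi^*\Phi)^{-1}\Phi^*$ can be applied using $K$ fast Fourier transforms.
Below, $C_1$ is a sufficiently large absolute constant.

\begin{algorithm}[h]
\caption{Gerchberg--Saxton with spectral initialization}
\label{alg.gs}
\SetAlgoLined
\KwIn{Masks, noisy magnitudes $y$, precision $s\in\mathbb{N}$}
\KwOut{Estimate $z$ of the signal}
$y\leftarrow y_+$; if $y=0$, output $0$\\
Let $Y$ denote the operator $\Phi^*\diag(\min\{y/\|y\|_2,1\})\Phi$\\
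Draw a uniformly random unit vector $v_0$ and compute $v\leftarrow Y^{\lceil C_1\log M\rceil}v_0$\\
$z\leftarrow\|y\|_2\,v/\|v\|$ (or $z\leftarrow0$ if $v=0$)\\
\For{$l=1$ \KwTo $4s$}{
$z\leftarrow\Phi^\dagger\big(y\cdot\sgn(\Phi z)\big)$
}
\end{algorithm}

\begin{theorem}
\label{thm.gs}
There are absolute constants $\varepsilon,C>0$ such that the following holds for every $\varepsilon$-Gaussian family of $K$ masks.
For every $x\in\C^M$, every real noise vector $e$ and every $s\geq1$, Algorithm~\ref{alg.gs} with input $y=|\Phi x|+e$ uses $\mathcal{O}(KM\log M\cdot(s+\log M))$ operations, and with probability at least $1-1/M$ over $v_0$, its output satisfies
\begin{equation*}
\dist(z,x)\leq C\|e\|_2+2^{-s}\|x\|.
\end{equation*}
\end{theorem}

\begin{proof}
The operation count is immediate.
Replacing $y$ by $y_+$ does not increase $\|e\|_2$, so assume $y\geq0$.
Take $\varepsilon\leq0.03$, and let $c_0>0$ be a small constant to be chosen.
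By \eqref{eq.frame}, the output has norm at most $\|y\|_2/(1-\varepsilon)\leq2\|x\|+2\|e\|_2$.
If $\|e\|_2\geq c_0\|x\|$, the conclusion therefore holds with $C=2+3/c_0$.
By scaling, we may now assume that $\|x\|=1$ and $\|e\|_2\leq c_0$.

We first show that the iteration contracts near $x$.
For $t\in(0,\frac12]$, put
\begin{equation*}
f(a,b,t):=t^{-2}\big||a|\sgn(a+tb)-a\big|^2.
\end{equation*}
Since $|a|\sgn(a+tb)$ is within $t|b|$ of $a+tb$, we have $f\leq4|b|^2$.
Set $f(a,b,0):=(\operatorname{Im}(\overline{\sgn(a)}\,b))^2$.
Then $f$ is continuous wherever $a$ and $a+tb$ are both nonzero, and so Lemma~\ref{lem.comparison} applies.
If $v$ is a unit vector and $\rho:=\langle v,x\rangle$ is real, then $\E f(\Gamma x,\Gamma v,0)=(1-\rho^2)/2\leq1/2$.
By dominated convergence, $\E f(\Gamma x,\Gamma v,t)$ is a continuous function of $(\rho,t)\in[-1,1]\times[0,\frac12]$, and so it is at most $0.55$ for all $t$ up to some absolute constant $t_0>0$.
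For small $\varepsilon$, we get $\E f(\Phi x,\Phi v,t)\leq0.6$ in the same range.

Now suppose $t:=\dist(z,x)\leq t_0$.
After adjusting the phase of $x$, we have $z=x+tv$ with $\|v\|=1$ and $\langle v,x\rangle$ real.
Since $x=\Phi^\dagger\Phi x$, the next iterate $z^+$ satisfies
\begin{equation*}
\|z^+-x\|
\leq\frac{\|y\cdot\sgn(\Phi z)-\Phi x\|_2}{1-\varepsilon}
\leq\frac{\sqrt{0.6}\,t+\|e\|_2}{1-\varepsilon}
\leq0.8t+2\|e\|_2.
\end{equation*}
If $c_0\leq t_0/10$, this is again at most $t_0$.
After $4s$ iterations, the distance to $x$ is at most $2^{-s}+10\|e\|_2$.

It remains to show that the initial vector is within $t_0$ of $x$.
We have $|\|y\|_2-1|\leq\varepsilon+c_0$, and so the weights defining $Y$ and $Y_x$ differ by at most $\varepsilon+2c_0$ in $\|\cdot\|_2$, and by at most $1$ pointwise.
By both parts of Lemma~\ref{lem.spectral}, choosing $\varepsilon$ and $c_0$ small makes $Y$ as close to $\alpha I+\beta xx^*$ in operator norm as we wish.
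By the Weyl and Davis--Kahan theorems, we may thus assume that the top eigenvalue of $Y$ is at least $\alpha+3\beta/4$, that the others lie in $[0,\alpha+\beta/4]$, and that a top unit eigenvector $u$ satisfies $\dist(u,x)\leq t_0/4$.
With probability $(1-M^{-2})^{M-1}\geq1-1/M$, we have $|\langle v_0,u\rangle|\geq1/M$.
In this event, $\dist(v/\|v\|,u)\leq t_0/4$ provided $C_1$ is large enough.
The initial vector is then within $t_0/2+\varepsilon+c_0\leq t_0$ of $x$.
\end{proof}

The random start can be removed at the cost of a factor of $M$ in the running time: try all $M$ coordinate vectors as $v_0$, and keep the resulting $v$ of largest norm.

Our second method is PhaseLift, in the $\ell_1$ form of Cand\`{e}s and Li~\cite{CL}.
We follow their dual certificate argument; for Gaussian matrices, robustness to outliers is due to Hand~\cite{Hand}.
Let $\mathcal{A}$ be the linear map on self-adjoint matrices with $\mathcal{A}(xx^*)=|\Phi x|^2$, and let $\|\cdot\|_*$ denote the nuclear norm.

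\begin{theorem}
\label{thm.phaselift}
There are absolute constants $\varepsilon,c,C>0$ such that the following holds for every $\varepsilon$-Gaussian family.
Let $y=|\Phi x|^2+e$ for any $x\in\C^M$ and any real $e$, and let $\Omega$ be any set of at most $cKM$ indices.
Then every minimizer $X$ of $\|\mathcal{A}(X)-y\|_1$ over $X\succeq0$ satisfies
\begin{equation*}
\|X-xx^*\|_*\leq C\|e\mathbf{1}_{\Omega^{\mathrm{c}}}\|_1.
\end{equation*}
\end{theorem}

\begin{proof}
Write $x=\|x\|u$ with $\|u\|=1$, and put $\Pi:=I-uu^*$ and $H:=X-xx^*$.
Then $H_2:=\Pi H\Pi=\Pi X\Pi$ is positive semidefinite, and $H_1:=H-H_2$ has rank at most $2$.
For orthonormal $v,v'$, the variables $|\Gamma v|^2$ and $|\Gamma v'|^2$ are independent standard exponentials, and so
\begin{equation*}
\E\big|(1-t)|\Gamma v|^2\pm t|\Gamma v'|^2\big|\geq(1-t)^2+t^2\geq\tfrac12
\qquad\forall t\in[0,1].
\end{equation*}
For small $\varepsilon$, Lemma~\ref{lem.comparison} then gives $\|\mathcal{A}(H_1)\|_1\geq\frac13\|H_1\|_*$.
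Also, $\|\mathcal{A}(H_2)\|_1\leq2\Tr H_2$ by \eqref{eq.frame}.
Hence
\begin{equation}
\label{eq.lift}
\|H\|_*\leq3\|\mathcal{A}(H)\|_1+7\Tr H_2.
\end{equation}
Next, consider the bounded weights $\lambda:=(\alpha+\beta-\min\{|\Phi u|,1\})/\beta$.
By \eqref{eq.frame} and Lemma~\ref{lem.spectral}(i), the matrix $Z:=\Phi^*\diag(\lambda)\Phi$ is within $1/14$ of $\Pi$ in operator norm for small $\varepsilon$.
Since $\Tr(ZH)=\E[\lambda\mathcal{A}(H)]$, we get
\begin{equation*}
\Tr H_2=\Tr(\Pi H)\leq\|\lambda\|_\infty\|\mathcal{A}(H)\|_1+\tfrac{1}{14}\|H\|_*.
\end{equation*}
Substituting into \eqref{eq.lift} gives $\|H\|_*\leq C_2\|\mathcal{A}(H)\|_1$ for an absolute constant $C_2$.

Now apply Lemma~\ref{lem.spectral}(ii), with $\vartheta=\mathbf{1}_\Omega$ and $\eta=1/(4C_2)$, to each eigenvector of $H$.
This gives $\|\mathcal{A}(H)\mathbf{1}_\Omega\|_1\leq\eta\|H\|_*\leq\frac14\|\mathcal{A}(H)\|_1$.
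By minimality, $\|\mathcal{A}(H)-e\|_1\leq\|e\|_1$, and the triangle inequality on $\Omega$ and on $\Omega^{\mathrm{c}}$ then yields
\begin{equation*}
\|\mathcal{A}(H)\|_1-2\|\mathcal{A}(H)\mathbf{1}_\Omega\|_1\leq2\|e\mathbf{1}_{\Omega^{\mathrm{c}}}\|_1.
\end{equation*}
The result follows with $C=4C_2$.
\end{proof}

\section{Discussion}

We have constructed $M^{o(1)}$ Fourier masks that imitate Gaussian measurements on every signal in $\C^M$.
Two conclusions follow:
\begin{itemize}
\item[(i)] At this level of redundancy, insisting on deterministic Fourier masks costs nothing in the condition number of phase retrieval.
\item[(ii)] The three features sought in~\cite{BCM}, namely stability, fast reconstruction and guarantees for PhaseLift, can be obtained for all signals from one explicit ensemble, albeit a larger one than theirs.
\end{itemize}
The same holds for images on a grid with a fixed number of axes.
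Indeed, the chain rule used in \eqref{eq.recursion} shows that deficiencies add under tensor products of flattening families, and Sections~2 and~4 apply on any finite abelian group.

Our constants are far too large for practice, and some of them come from compactness arguments that we have not made quantitative.
The main open problem is the number of masks.
A volume argument like the one in~\cite{BCM} shows that $\Omega(\log M)$ masks are necessary for a bounded condition number: taking $x$ and $x'$ to be coordinate vectors in \eqref{eq.stable} produces $M$ uniformly separated points $K^{-1/2}(|D_k(j)|)_{k=1}^K$ in a ball of constant radius in $\mathbb{R}^K$.
We do not know whether an explicit ensemble can meet this bound, or even a polylogarithmic one.
The three factors of $\log\log M$ in our exponent come from the depth of the recursion, the number of scales in Lemma~\ref{lem.filling}, and the length of a seed, so any way of sharing seeds between levels or between scales would improve Theorem~\ref{thm.main}.

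\end{document}
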